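\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FWER}{\mathrm{FWER}}

\title{An exhaustive ADDIS principle for arbitrarily correlated test statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exhaustive ADDIS principle of Fischer, Bofill Roig and Brannath controls the familywise error rate (FWER) over an infinite sequence of tests and uses the whole significance level. It requires independent null $p$-values, and its authors asked for an extension to known dependence structures. We give one that covers Gaussian test statistics with any known correlation matrix and contains the original principle as a special case. It controls the FWER strongly, in finite samples and for every rule of adapting and discarding. If the rule spends its budget, the FWER equals $\alpha$ under the global null hypothesis, so the event of making a rejection cannot be enlarged. The FWER also tends to $\alpha$ when finitely many hypotheses are false and their effects grow. For autoregressive and shared-control correlations we derive versions that use the ordinary $p$-values. Finally, we extend the guarantee from the first false rejection to the distribution of their number.
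\end{abstract}

\section{Introduction}
A study that tests many hypotheses, each at the nominal level, will soon reject a true one. Where a single false claim is costly, the usual remedy is to bound the familywise error rate (FWER), the probability of any false rejection, by a fixed $\alpha\in(0,1)$. In online multiple testing \citep{FS} this must be done for an open-ended stream of hypotheses, and each decision is due before the next hypothesis is seen.

Online studies often reuse data. The arms of a platform trial share a control group, and the users of a database analyse overlapping samples. Every test statistic may then be correlated with every other one. These correlations are frequently determined by the design, for instance by the number of shared observations. Our aim is to show that knowing them can replace independence in adaptive online FWER control.

\subsection{Problem formulation}
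Let $(H_i)_{i\in\mathbb N}$ be null hypotheses and let $I_0$ index the true ones. The data available at step $i$ form a pair $X_i=(S_i,P_i)$, where $P_i$ is the $p$-value for $H_i$ and $S_i$ holds the remaining information. We assume that $X_{i-1}$ is a known measurable function of $X_i$, with $X_0$ constant. An online procedure is a sequence of decisions $R_i\in\{0,1\}$, each a measurable function of $X_i$, where $R_i=1$ means that $H_i$ is rejected. Put
\[
V(i)=\sum_{j\le i,\;j\in I_0}R_j,\qquad V=\lim_{i\to\infty}V(i),\qquad \FWER=\PP(V>0).
\]
We require strong control, that is, $\FWER\le\alpha$ whatever $I_0$ is. Throughout the paper, each true $H_i$ is assumed to satisfy one of the following conditions.
\begin{itemize}
\item[(A)] Given $S_i$, the $p$-value $P_i$ has a nondecreasing density.
\item[(B)] $S_i=X_{i-1}$, and given $S_i$ the $p$-value $P_i$ is uniformly valid \citep{ZSS}: its conditional distribution function satisfies $F(xy)\le xF(y)$ for all $x,y\in[0,1]$.
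\end{itemize}
A true hypothesis is called \emph{exact} if $P_i$ is uniform given $S_i$. Two models are of main interest.

In the \emph{independence model}, the null $p$-values are uniformly valid, mutually independent and independent of the other $p$-values. Then (B) holds with $S_i=(P_1,\dots,P_{i-1})$.

In the \emph{Gaussian model}, $Z_1,Z_2,\dots$ are jointly normal with unknown means $\mu_i$, unit variances and correlations $\rho_{ji}$. We test $H_i:\mu_i\le0$ with $P_i=\bar\Phi(Z_i)\in(0,1)$, where $\bar\Phi=1-\Phi$. The correlations are unrestricted, and $(\rho_{ji})_{j<i}$ need only be known at step $i$. Following \citet{FL}, let $S_i$ have the coordinates
\[
S_{i,j}=Z_j-\rho_{ji}Z_i\quad(j<i),\qquad\text{so that}\qquad Z_j=S_{i,j}+\rho_{ji}\bar\Phi^{-1}(P_i).
\]
Then $P_i$ is independent of $S_i$ and has density $u\mapsto\exp\{\mu_i\bar\Phi^{-1}(u)-\mu_i^2/2\}$. Thus (A) holds, and $H_i$ is exact if $\mu_i=0$. Two-sided tests of $\mu_i=0$ are covered by adding the sign of $Z_i$ to $S_i$. We write $L_i\in\{0,\dots,i-1\}$ for any lag such that $\rho_{ji}=0$ for all $j<i-L_i$. The choice $L_i=i-1$ is always possible.

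For a function $Y=y(S_i,P_i)$ of the data at step $i$, we write
\[
Y[u]=y(S_i,u)
\]
for its value when $P_i$ is replaced by $u$ and $S_i$ is kept. This applies to all quantities from earlier steps, which under dependence may change with $u$. Lebesgue measure is denoted by $|\cdot|$.

\subsection{Existing literature and contribution}
The Adaptive-Discard (ADDIS) principle of \citet{TR} rejects $H_i$ if $P_i\le\alpha_i$. It deducts $\alpha_i/(\tau_i-\lambda_i)$ from an initial budget $\alpha$ if $\lambda_i<P_i\le\tau_i$, and nothing otherwise. Clearly false hypotheses and very conservative true ones are therefore almost free. \citet{EX} improved this to the \emph{exhaustive ADDIS algorithm}, whose budget evolves as
\begin{equation}\label{eq:source}
w_1=\alpha,\qquad w_{i+1}=w_i-\frac{\alpha_i(1-w_i)}{\tau_i-\lambda_i}\,\one\{\lambda_i<P_i\le\tau_i\}.
\end{equation}
The parameters may depend on the earlier $p$-values, subject to $\tau_iw_i\le\lambda_i<\tau_i\le1$ and $\alpha_i(1-w_i)\le w_i(\tau_i-\lambda_i)$. Their main theorem is strong FWER control in the independence model. They also showed that the FWER equals $\alpha$ if all hypotheses are true and exact and the budget is spent, and deduced that the event of making a rejection cannot be enlarged. They closed by asking whether their approach extends to known dependence structures. The algorithm itself does not.

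\begin{example}\label{ex:fail}
Let $\mu_i=0$ and $\rho_{ji}=1/2$ for all $j<i$, as for equally sized groups with a common control. Run \eqref{eq:source} with $\alpha=0.05$, $\tau_i=1$, $\lambda_i=1/2$ and the largest permitted $\alpha_i$. Then $\FWER>0.08$.
\end{example}

The closest results for dependent $p$-values are as follows. Under local dependence \citep{ZRJ}, \citet{TR} and \citet{GR} adapt only to those earlier $p$-values that are independent of the current one. Online closed testing \citep{CL} also passes level between dependent hypotheses, but only after a rejection. \citet[Section 6.3]{GR} use known correlations, provided that $\tau_i=1$ and the data come in independent batches. \citet{JFB} allow general dependence, but control the FWER only asymptotically in the sample size, for a fixed number of hypotheses and without discarding. Parametric tests in the tradition of \citet{Du} attain the level under known correlation, but neither adapt nor discard. The recent procedures of \citet{XFR} and \citet{GGLS} for dependent sequences concern the false discovery rate.

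We answer the question of \citet{EX} for every Gaussian correlation matrix. Our main result, Theorem \ref{thm:main}, gives finite-sample strong control with adaptivity and discarding when no two test statistics need be independent. It contains their main theorem. Their exactness and optimality results carry over as well (Proposition \ref{prop:exact} and Theorem \ref{thm:opt}), and exactness extends, as a limit, to every configuration with finitely many false hypotheses. Theorem \ref{thm:k} also strengthens the conclusion of their theorem for the unchanged algorithm \eqref{eq:source}.

We build on three known ideas. Reading the budget as a remaining error probability is due to \citet{EX}. Integrating over $P_i$ with $S_i$ fixed is the conditional calibration of \citet{FL}. Conditioning a $p$-value on the outcome of earlier steps comes from selective inference \citep{FST,FTTT,LSST}. The new observation is that only the earlier \emph{decisions} have to be conditioned on. The budget, and everything else that the rule has learned from the data, can be integrated out without losing strong control or exactness.

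\subsection{Overview of the paper}
Section \ref{sec:cal} applies conditional calibration to the ordinary ADDIS principle. Section \ref{sec:ex} contains the exhaustive algorithm and the main results. Section \ref{sec:proc} treats concrete procedures, their power and their computation. Section \ref{sec:k} bounds the distribution of $V$. The proofs are collected in the Appendix.

\section{The calibrated ADDIS algorithm}\label{sec:cal}
An ADDIS procedure chooses a level and derives its price. Under dependence it is easier to choose the price and derive the level. Given the budget $w_i$, a \emph{charge} is any measurable function $c_i$ of $X_i$ with $0\le c_i\le w_i$. It is the amount to be paid if $H_i$ is accepted. A charge may depend on the data in any way, but it must be specified as a function, because it is also evaluated at data that were not observed.

\begin{definition}[Calibrated ADDIS algorithm]\label{def:cal}
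Set $w_1=\alpha$. At step $i$:
\begin{enumerate}
\item Choose a charge $c_i$ and let $\alpha_i$ be the unique solution $a\in[0,1]$ of $a=\int_a^1c_i[u]\,du$.
\item Reject $H_i$ if $P_i\le\alpha_i$.
\item Set $w_{i+1}=w_i-c_i(1-R_i)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:cal}
The calibrated ADDIS algorithm satisfies $\FWER\le\EE V\le\alpha$.
\end{proposition}

This is essentially an online form of the Rao--Blackwellised weights suggested by \citet[Section 7.3 of the arXiv version]{FL}. It rests on the Bonferroni inequality and is conservative whenever two false rejections can occur together.

\section{The exhaustive calibrated ADDIS algorithm}\label{sec:ex}
To see how this slack can be removed, consider step $2$ and suppose that $H_2$ is true and exact. If no error has occurred, think of $w_2$ as the probability of an error still to come. Rejecting $H_2$ raises this probability to one, and accepting $H_2$ lowers it by $c_2$. The change is $\Delta_2$, where
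\begin{equation}\label{eq:delta}
\Delta_i=(1-w_i)R_i-c_i(1-R_i).
\end{equation}
If $H_1$ is false, this change always counts. If $H_1$ is true, it counts only when $R_1=0$. The expected change vanishes in both cases if
\[
\int_0^1\Delta_2[u]\,du=0\qquad\text{and}\qquad\int_0^1(1-R_1[u])\,\Delta_2[u]\,du=0.
\]
So $\Delta_2$ should integrate to zero separately where $H_1$ is accepted and where it is rejected.

At step $i$, partition the unit interval according to the value of $(R_1[u],\dots,R_{i-1}[u])$. We call the parts \emph{cells}. The partition depends only on $S_i$. Let $C_i$ be the cell containing $P_i$, and define the conditional $p$-value and the cell average by
\[
Q_i=\frac{|C_i\cap[0,P_i]|}{|C_i|},\qquad \langle Y\rangle_i=\frac1{|C_i|}\int_{C_i}Y[u]\,du.
\]
If $|C_i|=0$, we set $Q_i=1$ and $\alpha_i=0$ below.

\begin{definition}[Exhaustive calibrated ADDIS algorithm]\label{def:ex}
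Set $w_1=\alpha$. At step $i$:
\begin{enumerate}
\item Choose a charge $c_i$ and let $\alpha_i$ be the unique solution $a\in[0,1]$ of
\begin{equation}\label{eq:balance}
\big\langle(1-w_i)\one\{Q_i\le a\}\big\rangle_i=\big\langle c_i\,\one\{Q_i>a\}\big\rangle_i .
\end{equation}
\item Reject $H_i$ if $Q_i\le\alpha_i$.
\item Set $w_{i+1}=w_i-c_i(1-R_i)$.
\end{enumerate}
\end{definition}

If $u$ is uniform on $C_i$, then $Q_i[u]$ is uniform on $[0,1]$. Hence the left side of \eqref{eq:balance} is continuous and strictly increasing from zero, while the right side is continuous, nonincreasing and zero at $a=1$. So $\alpha_i$ is well defined, and it is constant on each cell. Measurability follows by induction from Fubini's theorem.

\begin{theorem}\label{thm:main}
For every choice of charges, the exhaustive calibrated ADDIS algorithm controls the FWER strongly at level $\alpha$. In particular, this holds in the Gaussian model with any correlation matrix.
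\end{theorem}

\begin{remark}\label{rem:source}
In the independence model there is one cell, $Q_i=P_i$, and $w_i[u]=w_i$. Take any instance of \eqref{eq:source} and let $c_i$ be the amount subtracted there. The constraints on its parameters give $\alpha_i\le w_i(\tau_i-\lambda_i)/(1-w_i)\le w_i\tau_i\le\lambda_i$, so its level $\alpha_i$ solves \eqref{eq:balance} and the two algorithms coincide. Theorem \ref{thm:main} therefore contains Theorem 3.2 of \citet{EX}. It does not follow by applying that theorem to the $Q_i$, since these need not be independent and $w_i[u]$ may vary within a cell.
\end{remark}

We call the charges \emph{complete} if $w_i\to0$ almost surely on the event that there are only finitely many rejections. Completeness can be enforced for all distributions at once. Fix nonnegative numbers $\bar w_i$ tending to zero, however slowly, and require $c_i\ge w_i-\bar w_i$. Then $w_{i+1}\le\bar w_i$ after every acceptance.

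The next result accounts for all of the unused level. Write $A_i=\one\{V(i-1)=0\}$ and $w_\infty=\lim_iw_i$.

\begin{proposition}\label{prop:exact}
If all true hypotheses are exact, the exhaustive calibrated ADDIS algorithm satisfies
\begin{equation}\label{eq:identity}
\FWER=\alpha-\EE\big[w_\infty\one\{V=0\}\big]-\sum_{i\notin I_0}\EE\big[A_ic_i(1-R_i)\big].
\end{equation}
If in addition the charges are complete, the following hold.
\begin{itemize}
\item[(a)] Under the global null hypothesis, $\FWER=\alpha$.
\item[(b)] In the Gaussian model with finitely many false hypotheses, each with $\mu_i>1$,
\[
\alpha-\sum_{i\notin I_0}\frac{1+2^{L_i}\log\mu_i}{\mu_i}\le\FWER\le\alpha.
\]
\end{itemize}
\end{proposition}

By (b), for every correlation matrix and every finite set of false hypotheses, the FWER tends to $\alpha$ as their means grow. The level offered to those hypotheses is then fully recovered. Part (a) gives the optimality property of \citet[Theorem 3.5]{EX}, under their absolute continuity condition but without independence.

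\begin{theorem}\label{thm:opt}
Let $\PP_0$ be a distribution in the model under which all hypotheses are true and exact and the charges are complete. Let $(\tilde R_i)_{i\in\mathbb N}$ be any procedure, online or not, that controls the FWER at level $\alpha$ and satisfies
\[
\{\exists i:\tilde R_i=1\}\supseteq\{\exists i:R_i=1\}.
\]
Then these two events agree almost surely under every $\PP$ that is absolutely continuous with respect to $\PP_0$.
\end{theorem}

\section{ADDIS-Spending and ADDIS-Graph under correlation}\label{sec:proc}
This section concerns the Gaussian model. Fix $\alpha\tau\le\lambda<\tau\le1$, a positive nonincreasing sequence $(\gamma_i)$ with sum one, and weights $g_{j,i}\ge0$ with $\sum_{i>j}g_{j,i}\le1$. Let $B_i$ indicate that the $p$-value used at step $i$, either $P_i$ or $Q_i$, lies in $(\lambda,\tau]$. The charges corresponding to ADDIS-Spending \citep{TR} and the ADDIS-Graph \citep{GR} are
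\begin{align}
c_i&=\alpha\gamma_{t(i)}B_i, & t(i)&=1+\sum_{j<i}B_j(1-R_j),\label{eq:spend}\\
c_i&=\tilde\alpha_iB_i, & \tilde\alpha_i&=\alpha\gamma_i+\sum_{j<i}g_{j,i}(1-B_j)\tilde\alpha_j.\label{eq:graph}
\end{align}
At $a=\lambda$, the left side of each calibration equation is at least $(1-\alpha)\lambda$ and the right side is at most $\alpha(\tau-\lambda)\le(1-\alpha)\lambda$. Hence $\alpha_i\le\lambda$ and $B_iR_i=0$. By induction the two budgets are
\begin{equation}\label{eq:budgets}
w_i=\alpha\sum_{s\ge t(i)}\gamma_s
\qquad\text{and}\qquad
w_i=\alpha\sum_{s\ge i}\gamma_s+\sum_{j<i}(1-B_j)\tilde\alpha_j\Big(1-\sum_{s=j+1}^{i-1}g_{j,s}\Big),
\end{equation}
so $c_i\le w_i$ in both cases. Under independence, Definition \ref{def:ex} with these charges gives the E-ADDIS-Spending and E-ADDIS-Graph of \citet{EX}. A variant of \eqref{eq:spend} that is complete for every correlation matrix is obtained by setting $B_i=1$ on an arbitrarily sparse infinite set of steps.

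Nothing computed before step $i-L_i$ changes with $u$. Therefore $t(i)[u]\le t^{\mathrm{loc}}(i):=1+L_i+\sum_{j<i-L_i}B_j$, and with \eqref{eq:spend} both algorithms satisfy, almost surely,
\begin{equation}\label{eq:local}
\alpha_i\ge\alpha(\tau-\lambda)\gamma_{t^{\mathrm{loc}}(i)}.
\end{equation}
For Definition \ref{def:cal}, the right side is the level of ADDIS-Spending under local dependence \citep{TR}, so all rejections of that procedure are retained. That procedure treats every correlated predecessor as if it had been charged, whereas calibration averages over what would actually have happened.

The exhaustive algorithm also replaces $P_i$ by $Q_i$, which can help or hurt. For example, let $\rho_{12}>0$ and $z^*=(\bar\Phi^{-1}(\alpha_1)-S_{2,1})/\rho_{12}$. Then
\[
Q_2=1-\frac{\Phi(Z_2)}{\Phi(z^*)}\le P_2\quad\text{if }R_1=0,\qquad
Q_2=\frac{\bar\Phi(Z_2)}{\bar\Phi(z^*)}\ge P_2\quad\text{if }R_1=1.
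\]
The next result limits the possible loss.

\begin{proposition}\label{prop:power}
In Definition \ref{def:ex}, suppose that $\alpha_1,\dots,\alpha_i$ lie in $[\underline a,\bar a]\subset(0,1)$ on all cells of positive length. Put $G(m)=\bar\Phi\big(\bar\Phi^{-1}(\bar a)-\max\{m,0\}\big)$.
\begin{itemize}
\item[(a)] If $\mu_i>1$, then $\PP(R_i=0)\le(1+2^{L_i}\log\mu_i)/(\underline a\,\mu_i)$.
\item[(b)] For every $\varepsilon\in(0,1)$,
\[
\PP\Big(Q_i>\frac{P_i}{1-\varepsilon}\Big)\le\sum_{j=i-L_i}^{i-1}\Big\{G(\mu_j)+\frac1\varepsilon\,G(\mu_j-\rho_{ji}\mu_i)\Big\}.
\]
\end{itemize}
\end{proposition}

For \eqref{eq:spend} one may take $\underline a=\alpha(\tau-\lambda)\gamma_i$ and $\bar a=\alpha\gamma_1$. By (a), the power for $H_i$ tends to one as $\mu_i\to\infty$, uniformly in the correlations and the other means. To interpret (b), let $\gamma_1\le1/n$, let $L_i$ be bounded, and suppose that the $L_i$ predecessors of $H_i$ are true. Suppose also that $-\rho_{ji}\mu_i\le r\sqrt{2\log n}$ for a fixed $r<1$, which is automatic for a false $H_i$ and nonnegative correlations. Then the bound tends to zero as $n\to\infty$. For such an isolated signal, conditioning inflates the $p$-value by at most a factor $1+o(1)$, in probability.

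For two common kinds of positive dependence, the factor $1-w_i$ can be gained without conditioning on any decision. Consider the condition
\begin{equation}\label{eq:pos}
\rho_{ik}\ge0\quad(i<k),\qquad \rho_{jk}\ge\rho_{ji}\rho_{ik}\quad(j<i<k).
\end{equation}
The second part holds with equality for Gaussian Markov chains, such as $\rho_{jk}=\rho^{k-j}$. Condition \eqref{eq:pos} also holds if independent treatment groups are compared with the first $n_1\le n_2\le\cdots$ observations of one control group. With unit observation variance and standard errors $\sigma_i$, we then have $\rho_{jk}=1/(n_k\sigma_j\sigma_k)$ and $n_i\sigma_i^2\ge1$.

\begin{theorem}\label{thm:pos}
Assume \eqref{eq:pos}. In Definition \ref{def:cal}, let $\alpha_i$ instead solve
\begin{equation}\label{eq:marginal}
\int_0^a(1-w_i[u])\,du=\int_a^1c_i[u]\,du,
\end{equation}
and continue to reject if $P_i\le\alpha_i$. The FWER is controlled strongly at level $\alpha$ in each of the following cases.
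\begin{itemize}
\item[(a)] $\rho_{jk}=\rho_{ji}\rho_{ik}$ for all $j<i<k$, and the charges are arbitrary.
\item[(b)] The charges are \eqref{eq:spend} or \eqref{eq:graph} with $\tau=1$.
\end{itemize}
\end{theorem}

With \eqref{eq:spend} or \eqref{eq:graph}, the charges and budgets are the same as in Definition \ref{def:cal}, and $w_i>0$. Every level in Theorem \ref{thm:pos} is therefore strictly larger than its counterpart in Definition \ref{def:cal}. This is a uniform improvement, although the FWER need not equal $\alpha$ under the global null hypothesis.

\begin{remark}[Computation]\label{rem:comp}
With the charges \eqref{eq:spend} or \eqref{eq:graph}, Definition \ref{def:cal} and Theorem \ref{thm:pos} only require integrals of step functions with at most $2i$ explicit jumps. Definition \ref{def:ex} requires earlier decisions at modified data, so its integrals are nested in general. The nesting collapses if $\rho_{jk}=\xi_j\eta_k$ for $j<k$, as in the autoregressive and shared-control examples. Store the state of the algorithm at the data $(Z_j+s\xi_j)_{j<i}$ as a function of $s\in\mathbb R$. Moving $Z_i$ by $y$ with $S_i$ fixed merely changes $s$ to $s+\eta_iy$. Each step thus updates functions of one real variable by one-dimensional integration.
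\end{remark}

\section{Control of the number of false rejections}\label{sec:k}
The same argument controls the $k$-FWER, $\PP(V\ge k)$. Fix $\theta>0$. For $w\in[0,1)$, let $N_w$ be negative binomial with generating function
\[
\EE z^{N_w}=(1+\theta-\theta z)^{-b(w)},\qquad\text{where }(1+\theta)^{-b(w)}=1-w.
\]
Put $T_m(w)=\PP(N_w\ge m)$. This is nondecreasing in $w$, equals one for $m\le0$, and satisfies $T_1(w)=w$. Modify Definition \ref{def:ex} by letting $\alpha_i$ be the largest $a\in[0,1]$ such that, for $m=1,\dots,k$,
\begin{equation}\label{eq:k}
\big\langle\{T_{m-1}(w_i)-T_m(w_i)\}\one\{Q_i\le a\}\big\rangle_i
\le\big\langle\{T_m(w_i)-T_m(w_i-c_i)\}\one\{Q_i>a\}\big\rangle_i .
\end{equation}
For $k=1$ this is Definition \ref{def:ex}.

\begin{theorem}\label{thm:k}
\begin{itemize}
\item[(a)] The modified algorithm satisfies $\PP(V\ge m)\le T_m(\alpha)$ for $m=1,\dots,k$.
\item[(b)] If $S_i=X_{i-1}$ and $c_i\le\theta(1-w_i)$ for all $i$, the modification changes no level. In particular, in the independence model, every instance of \eqref{eq:source} with $\alpha_i\le\theta(\tau_i-\lambda_i)$ has $V$ stochastically dominated by $N_\alpha$.
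\item[(c)] If $b(\alpha)$ is an integer, then for one such instance $V$ has the law of $N_\alpha$ when all hypotheses are true and exact.
\end{itemize}
\end{theorem}

For $\theta=\alpha/(1-\alpha)$ the restriction on the charges is automatic. Every exhaustive ADDIS procedure of \citet{EX} therefore satisfies $\PP(V\ge m)\le\alpha^m$ for all $m$, and their theorem is the case $m=1$. As another example, take $\theta=0.01$ and the initial budget $\alpha=1-1.01^{-35}$. Then $T_2(\alpha)<0.05$. Under independence, $2$-FWER control at $0.05$ thus allows testing at level $0.01(\tau-\lambda)$ until $35$ charges have been paid. Markov's inequality applied to ordinary ADDIS allows $10$.

Negative binomial bounds were used by \citet{JS} and \citet{DRW} for offline procedures in which the odds of a rejection against a charge are fixed. In Theorem \ref{thm:k} these odds may change with the data, and part (a) allows arbitrary correlation.

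\section{Discussion}
The exhaustive ADDIS principle does not need independence. If the level of each test is calibrated given $S_i$ and the earlier decisions, strong control and exact use of the level hold for every known Gaussian correlation matrix.

The results have limits. The correlations must be known and the rule for the charges must be prespecified. As in \citet{EX}, optimality refers to the event of making a rejection and does not assert that each later decision is admissible. Definition \ref{def:ex} does not dominate Definition \ref{def:cal}. We expect conditioning to be costly when many borderline rejections are strongly correlated with the current test, and Theorem \ref{thm:pos} is meant for that situation. We have not compared the procedures by simulation. It remains open whether an exhaustive procedure can always be found that dominates Definition \ref{def:cal}, and whether Definition \ref{def:ex} can be computed efficiently for a general correlation matrix.

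\section*{Appendix}
\subsection*{Proofs}

\begin{lemma}\label{lem:cross}
Let $L$ and $U$ be Borel subsets of the unit interval such that every point of $L$ is smaller than every point of $U$. Let $\Delta$ be bounded and measurable, nonnegative on $L$, nonpositive on $U$ and zero elsewhere, with $\int\Delta\,du\le0$.
\begin{itemize}
\item[(a)] If $h\ge0$ is nondecreasing and integrable, then $\int\Delta h\,du\le0$.
\item[(b)] If $L=[0,a]$, $\Delta$ is constant on $L$ and $F$ is a uniformly valid distribution function, then $\int\Delta\,dF\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $|L|=0$ or $|U|=0$, then $\Delta\le0$ almost everywhere and we are done. Otherwise $\kappa=\sup_Lh$ is finite and $h\ge\kappa$ on $U$. Thus $\Delta h\le\kappa\Delta$, and the claim follows by integration.

(b) Uniform validity gives $F(0)=0$, which settles $a=0$. For $a>0$ put $\kappa=F(a)/a$. The ratio $F(x)/x$ is nondecreasing, so for $a\le x<y$,
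\[
F(y)-F(x)\ge(y-x)F(x)/x\ge\kappa(y-x).
\]
Hence $dF\ge\kappa\,du$ on $(a,1]$, while both measures give $[0,a]$ the mass $\kappa a$. It follows that $\int\Delta\,dF\le\kappa\int\Delta\,du\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cal}]
Let $i\in I_0$ and fix $S_i$. The function $u\mapsto R_i[u]-c_i[u](1-R_i[u])$ equals one for $u\le\alpha_i$, is nonpositive for $u>\alpha_i$ and has integral zero. Lemma \ref{lem:cross} gives $\EE R_i\le\EE[c_i(1-R_i)]$ under either (A) or (B). Therefore $\EE V\le\EE\sum_i(w_i-w_{i+1})\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A_i=\one\{V(i-1)=0\}$ and $M_i=1-A_i+A_iw_i$. Then $M_1=\alpha$ and $M_{i+1}\ge\one\{V(i)>0\}$. With $\Delta_i$ from \eqref{eq:delta},
\begin{equation}\label{eq:incr}
M_{i+1}-M_i=\begin{cases}A_i\Delta_i,& i\in I_0,\\ -A_ic_i(1-R_i),& i\notin I_0.\end{cases}
\end{equation}
It suffices to show that $\EE[A_i\Delta_i\mid S_i]\le0$ for $i\in I_0$.

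Fix $S_i$ and a cell $C$. Since $A_i$ is a function of the earlier decisions, $A_i[u]$ has a constant value $A_C\in\{0,1\}$ on $C$. This is true whatever $I_0$ is. On $C$, the function $Q_i[u]$ is nondecreasing and $\alpha_i[u]$ is constant. Hence $L=\{u\in C:R_i[u]=1\}$ lies to the left of $U=C\setminus L$. Moreover, $\Delta_i[u]$ is nonnegative on $L$ and nonpositive on $U$, and
\begin{equation}\label{eq:zero}
\int_C\Delta_i[u]\,du=0.
\end{equation}
This is \eqref{eq:balance} if $|C|>0$ and is trivial otherwise. Under (A), with conditional density $h$, Lemma \ref{lem:cross}(a) yields
\[
\EE[A_i\Delta_i\mid S_i]=\sum_CA_C\int_C\Delta_i[u]\,h(u)\,du\le0.
\]
Under (B) there is one cell, $L=[0,\alpha_i]$, and $\Delta_i[u]=1-w_i$ is constant on $L$. Lemma \ref{lem:cross}(b) gives the same inequality.

Thus $\PP(V(i)>0)\le\EE M_{i+1}\le\alpha$ for all $i$, and we let $i\to\infty$.
\end{proof}

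\begin{lemma}\label{lem:large}
Consider Definition \ref{def:ex} in the Gaussian model with $\mu_i>1$. Let $f$ be a measurable function of $X_i$ such that $0\le f\le1-R_i$ and $\int_Cf[u]\,du\le\int_CR_i[u]\,du$ for every cell $C$. Then $\EE f\le(1+2^{L_i}\log\mu_i)/\mu_i$.
\end{lemma}

\begin{proof}
Fix $S_i$ and $\delta>0$. Write $z=\bar\Phi^{-1}(u)$ and $\ell(z)=\exp(\mu_iz-\mu_i^2/2)$, so that $\EE[f\mid S_i]=\int f[u]\ell(z)\,du$. Only cells with $\int_Cf[u]\,du>0$ contribute. In such a cell both decisions occur. So there is a finite $z_C$ with $z\ge z_C$ where $H_i$ is rejected and $z\le z_C$ where it is accepted.

The points of $C$ with $z_C-\delta\le z\le z_C$ contribute at most $\delta$, because the density of $Z_i$ is bounded by one. The other points of $C$ contribute at most
\[
e^{-\mu_i\delta}\ell(z_C)\int_Cf[u]\,du\le e^{-\mu_i\delta}\ell(z_C)\int_CR_i[u]\,du\le e^{-\mu_i\delta}\int_CR_i[u]\,\ell(z)\,du.
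\]
Only the last $L_i$ decisions can change with $u$, so there are at most $2^{L_i}$ cells. Summing gives $\EE[f\mid S_i]\le2^{L_i}\delta+e^{-\mu_i\delta}$. Take $\delta=(\log\mu_i)/\mu_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
For an exact hypothesis, \eqref{eq:zero} gives $\EE[A_i\Delta_i]=0$. By \eqref{eq:incr},
\[
\EE M_{n+1}=\alpha-\sum_{i\le n,\;i\notin I_0}\EE[A_ic_i(1-R_i)].
\]
Since $M_n$ converges boundedly to $\one\{V>0\}+w_\infty\one\{V=0\}$, we obtain \eqref{eq:identity}.

If finitely many hypotheses are false, there are finitely many rejections on $\{V=0\}$. Completeness then gives $\EE[w_\infty\one\{V=0\}]=0$, which proves (a). For (b), apply Lemma \ref{lem:large} to $f=c_i(1-R_i)$. Its assumption holds because \eqref{eq:zero} gives $\int_Cf[u]\,du=\int_C(1-w_i[u])R_i[u]\,du$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We use the argument of \citet{EX}. Under $\PP_0$, the smaller event has probability $\alpha$ by Proposition \ref{prop:exact}(a), and the larger one has probability at most $\alpha$. Their difference is therefore a null set for $\PP_0$, and hence for $\PP$.
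\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
(a) On each cell, $\int_CR_i[u]\,du\ge\underline a\,|C|$. Apply Lemma \ref{lem:large} to $f=\underline a\,(1-R_i)$.

(b) We first show that, for $j<i$ and every vector of means,
\begin{equation}\label{eq:G}
\PP(R_j=1)\le G(\mu_j).
\end{equation}
Fix $S_j$. Each cell at step $j$ satisfies $\int_CR_j[u]\,du\le\bar a\,|C|$, so the set $\{u:R_j[u]=1\}$ has length at most $\bar a$. If $\mu_j\ge0$, the density of $P_j$ is nonincreasing, and this set has probability at most $\PP(P_j\le\bar a)=G(\mu_j)$. If $\mu_j<0$, apply Lemma \ref{lem:cross}(a) to $R_j[u]-\bar a$ on each cell. This gives $\PP(R_j=1)\le\bar a=G(\mu_j)$.

Now work at step $i$. Let $N$ indicate that $R_j=1$ for some $i-L_i\le j<i$, and put $D=\int_0^1N[u]\,du$. If $N=0$, then $C_i=\{u:N[u]=0\}$ has length $1-D$. If also $D\le\varepsilon$, then $Q_i\le P_i/(1-\varepsilon)$. By Markov's inequality, the probability in question is at most $\EE N+\EE D/\varepsilon$.

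The number $\EE D$ is the expectation of $N$ after $P_i$ has been replaced by an independent uniform variable. This replacement leaves $(Z_j)_{j<i}$ jointly normal with the same covariances and with means $\mu_j-\rho_{ji}\mu_i$. Apply the union bound and \eqref{eq:G} to both expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
The level $\alpha_i$ is a function of $S_i$ alone. In case (b) it is nondecreasing in each coordinate of $S_i$. Indeed, raising $S_i$ at fixed $u$ raises the $Z_j[u]$, $j<i$, and so cannot increase any $B_j[u]=\one\{P_j[u]>\lambda\}$. By \eqref{eq:spend}--\eqref{eq:budgets}, neither $c_i[u]$ nor $w_i[u]$ decreases. Hence the left side of \eqref{eq:marginal} does not increase, the right side does not decrease, and the solution does not decrease.

Let $k\in I_0$ and $i<k$. Raise $Z_k$ by $y\ge0$ with $S_k$ fixed. Then $Z_i$ changes by $\rho_{ik}y\ge0$, and $S_{i,j}$ changes by $(\rho_{jk}-\rho_{ji}\rho_{ik})y\ge0$. In case (a) the latter change is zero. In both cases $P_i$ does not increase and $\alpha_i$ does not decrease, so a rejection of $H_i$ is preserved. Thus, at step $k$, the function $A_k[u]$ is nondecreasing in $u$.

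By \eqref{eq:marginal}, $\Delta_k[u]$ has integral zero. It is nonnegative for $u\le\alpha_k$ and nonpositive for $u>\alpha_k$. If $h$ is the density of $P_k$, then $A_k[u]h(u)$ is nondecreasing, and Lemma \ref{lem:cross}(a) gives $\EE[A_k\Delta_k\mid S_k]\le0$. The claim follows from \eqref{eq:incr} as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
(a) Fix $m\le k$ and put $M_i=T_{m-V(i-1)}(w_i)$. Then $M_1=T_m(\alpha)$ and $M_{i+1}\ge\one\{V(i)\ge m\}$. For $i\notin I_0$ we have $M_{i+1}\le M_i$. For $i\in I_0$, the number $l=m-V(i-1)$ is constant on each cell, and there
\[
M_{i+1}-M_i=\{T_{l-1}(w_i)-T_l(w_i)\}R_i-\{T_l(w_i)-T_l(w_i-c_i)\}(1-R_i).
\]
This vanishes if $l\le0$. Otherwise it is nonnegative where $R_i=1$, nonpositive where $R_i=0$, and has a nonpositive integral over the cell by \eqref{eq:k}. Under (B) it is also constant where $R_i=1$. Lemma \ref{lem:cross} gives $\EE M_{i+1}\le\EE M_i$, and (a) follows.

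(b) Let $0\le c\le w<1$ and $x=c/(1-w)\le\theta$. We claim that, for all $m\ge1$,
\begin{equation}\label{eq:nb}
T_m(w)-T_m(w-c)\ge x\,\{T_{m-1}(w)-T_m(w)\}.
\end{equation}
Assume $c>0$. We may write $N_w=N_{w-c}+Y$ with independent summands, where $Y$ is negative binomial with shape $d=b(w)-b(w-c)$. Since $(1+\theta)^d=1+x$, we have $0<d\le1$. The probabilities $p_j=\PP(Y=j)$ satisfy
\[
p_0=\frac1{1+x},\qquad\frac{p_{j+1}}{p_j}=\frac{j+d}{j+1}\cdot\frac{\theta}{1+\theta}.
\]
The ratio is nondecreasing in $j$. Hence so is $\PP(Y>j)/p_j=\sum_{s\ge1}p_{j+s}/p_j$, which equals $x$ at $j=0$. Therefore
\begin{align*}
T_m(w)-T_m(w-c)&=\sum_{j=0}^{m-1}\PP(N_{w-c}=m-1-j)\,\PP(Y>j)\\
&\ge x\sum_{j=0}^{m-1}\PP(N_{w-c}=m-1-j)\,p_j=x\,\PP(N_w=m-1),
\end{align*}
which is \eqref{eq:nb}.

If $S_i=X_{i-1}$, then $w_i$ does not change with $u$. The solution $a$ of \eqref{eq:balance} then satisfies $a=\int_a^1c_i[u]/(1-w_i)\,du$. Integrating \eqref{eq:nb} with $c=c_i[u]$ over $(a,1]$ shows that $a$ satisfies \eqref{eq:k} for every $m$. No larger value satisfies it for $m=1$, so the level is unchanged. The statement about \eqref{eq:source} follows from Remark \ref{rem:source} and part (a), as $k$ is arbitrary.

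(c) Fix $\alpha\tau\le\lambda<\tau\le1$. Take $\alpha_i=\theta(\tau-\lambda)$ while $w_i>0$, and $\alpha_i=0$ afterwards. Each charge multiplies $1-w_i$ by $1+\theta$ and so lowers $b(w_i)$ by one. The constraints of \eqref{eq:source} are therefore met. Now $V$ counts the rejections before the $b(\alpha)$-th charge, in independent trials where the odds of a rejection against a charge are $\theta$. This count has the law of $N_\alpha$.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:fail}]
The level is $1/38$ until the first $p$-value above $1/2$, and zero afterwards. Write $Z_i=(W+E_i)/\sqrt2$ with independent standard normal $W,E_1,E_2,\dots$, and put $m=\bar\Phi^{-1}(1/38)/\sqrt2$, so that $0<m<1.38$. Given $W$, the probability of a rejection before the first charge is
\[
q(W)=\frac{\Phi(W-2m)}{\Phi(W-2m)+\Phi(-W)}.
\]
We have $q(m+x)=1-q(m-x)$. The standard normal density satisfies $\varphi(m-x)\ge\varphi(m+x)$ for $x\ge0$. Hence
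\[
\FWER=\int_0^\infty\big\{q(m-x)\varphi(m-x)+(1-q(m-x))\varphi(m+x)\big\}\,dx\ge\bar\Phi(m)>0.08.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Duan et~al.(2020)]{DRW}
Duan, B., Ramdas, A. and Wasserman, L. (2020). Familywise error rate control by interactive unmasking. \emph{International Conference on Machine Learning}. arXiv:2002.08545.

\bibitem[Dunnett(1955)]{Du}
Dunnett, C.~W. (1955). A multiple comparison procedure for comparing several treatments with a control. \emph{Journal of the American Statistical Association}, 50, 1096--1121.

\bibitem[Fischer et~al.(2023a)]{EX}
Fischer, L., Bofill Roig, M. and Brannath, W. (2023a). An exhaustive ADDIS principle for online FWER control. arXiv:2308.13827.

\bibitem[Fischer et~al.(2023b)]{GR}
Fischer, L., Bofill Roig, M. and Brannath, W. (2023b). ADDIS-Graphs for online error control with application to platform trials. arXiv:2301.11711, version of September 2024.

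\bibitem[Fischer et~al.(2024)]{CL}
Fischer, L., Bofill Roig, M. and Brannath, W. (2024). The online closure principle. \emph{The Annals of Statistics}, 52. arXiv:2211.11400.

\bibitem[Fithian and Lei(2022)]{FL}
Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{The Annals of Statistics}, 50. arXiv:2007.10438.

\bibitem[Fithian et~al.(2014)]{FST}
Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Fithian et~al.(2015)]{FTTT}
Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R.~J. (2015). Selective sequential model selection. arXiv:1512.02565.

\bibitem[Foster and Stine(2008)]{FS}
Foster, D.~P. and Stine, R.~A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{Journal of the Royal Statistical Society, Series B}, 70, 429--444.

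\bibitem[Grandhi et~al.(2026)]{GGLS}
Grandhi, A., Guo, W., Loh, J.~M. and Sarkar, S. (2026). False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490.

\bibitem[Jankovic et~al.(2024)]{JFB}
Jankovic, V., Fischer, L. and Brannath, W. (2024). Asymptotic online FWER control for dependent test statistics. arXiv:2401.09559.

\bibitem[Janson and Su(2016)]{JS}
Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. \emph{Electronic Journal of Statistics}, 10. arXiv:1505.06549.

\bibitem[Lee et~al.(2016)]{LSST}
Lee, J.~D., Sun, D.~L., Sun, Y. and Taylor, J.~E. (2016). Exact post-selection inference, with application to the lasso. \emph{The Annals of Statistics}, 44, 907--927.

\bibitem[Tian and Ramdas(2021)]{TR}
Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. \emph{Statistical Methods in Medical Research}, 30. arXiv:1910.04900.

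\bibitem[Xu et~al.(2026)]{XFR}
Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

\bibitem[Zhao et~al.(2019)]{ZSS}
Zhao, Q., Small, D.~S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{Journal of the American Statistical Association}, 114, 1291--1304.

\bibitem[Zrnic et~al.(2021)]{ZRJ}
Zrnic, T., Ramdas, A. and Jordan, M.~I. (2021). Asynchronous online testing of multiple hypotheses. \emph{Journal of Machine Learning Research}, 22.

\end{thebibliography}
\end{document}
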